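# A Sharp Landmark Threshold for Adapting a Projection Space to Linearly Separable Domains

Claude

*Autonomous unpublished manuscript*

We ask how many unlabeled target points are needed to adapt a similarity-based projection space to an unknown domain. The marginal distribution on $\mathbb R^d$ is arbitrary, and the labels come, without noise, from a homogeneous linear classifier. The *domain adaptation* (DA) method of Morvant *et al.* [1] assumes that a *good similarity function* [2] is available. We let the similarity depend on $t$ target landmarks jointly, and determine when goodness can be guaranteed instead of assumed.

With $t\le d-2$, every similarity function has arbitrarily small correlation with the labels on some Gaussian domain. With $t\le(1+\eta)d$, for any fixed $\eta\in(0,1]$ and large $d$, one explicit similarity function has correlation $d^{-O(1/\eta^2)}$ on every domain, on average over the landmarks. Consequently, $(1+\eta)d$ examples, only one of them labeled, suffice to predict with an inverse-polynomial advantage. The leading constant 1 is optimal, whereas the classical bound is about $2d$ labeled examples. Finally, for each domain in general position, $2d-1$ landmarks give with high probability a space in which an inverse-polynomial mass of points has inverse-polynomial margin.

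## Notations

Let $d\ge2$. A *domain* is a pair $P=(D,w)$, where $D$ is a distribution on $\mathbb R^d$ and $\langle w,x\rangle\ne0$ for $D$-almost every $x$. The label of $x$ is $f(x)=\operatorname{sign}\langle w,x\rangle$, and we write $a(x)=|\langle w,x\rangle|$.

The domain is in *general position* if every hyperplane through the origin has $D$-mass zero. Almost surely, any $d$ points of an *i.i.d.* sample are then linearly independent. We write $[m]=\{1,\dots,m\}$. The letter $C$ denotes absolute constants.

## Domain Adaptation Framework

For a hypothesis $h\in\mathcal H$, Ben-David *et al.* [3] relate the target and source errors by

$$\mathrm{err}_T(h)\le \mathrm{err}_S(h)+\tfrac12 d_{\mathcal H\Delta\mathcal H}(D_S,D_T)+\nu .$$

The second term compares the two marginals, and $\nu$ is the smallest joint error in $\mathcal H$. Morvant *et al.* [1] use unlabeled target points to reshape a space of similarities to landmarks, with the aim of reducing the second term. This is useful only if the space still represents the target labels, which cannot be checked without those labels.

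We study this prerequisite. We look for a construction whose guarantee holds on every target domain, however far from the source. Our results concern the space itself: choosing a classifier in it still requires label information.

## Learning with Good Similarity Functions

We extend the definition of Balcan *et al.* [2] to tuples of landmarks. Pairs of landmarks appear, for instance, in [4].

**Definition 1.** *A similarity function of order $t$ is a Borel function $K(x;X)\in[-1,1]$, where $X=(x'_1,\dots,x'_t,\omega)$. The landmarks $x'_j$ are drawn i.i.d. from $D$, and $\omega$ is an independent Euclidean random seed with a fixed law.*

*$K$ is **$(\epsilon,\gamma,\tau)$-good** for $P$ if there are signs $y(X)$ and a set $R$ of tuples, of probability at least $\tau$, such that a $1-\epsilon$ mass of points satisfies $\mathbb E_X[f(x)y(X)K(x;X)\mid X\in R]\ge\gamma$.*

*The **edge** of $K$ is the nonnegative number defined by*

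$$\mathrm{edge}_P(K)^2=\mathbb E_X\Big[\big(\mathbb E_x f(x)K(x;X)\big)^2\Big].$$

The notion of [2] corresponds to $t=1$, with $y(X)$ the label of the landmark. The edge measures a weak form of goodness, as in boosting.

When $D$ is known and in general position, the transform of Forster [5] and Tyler [6] gives every unit vector a mean squared margin of $1/d$. This transform underlies recent halfspace learners [7, 8], including under distribution shift [9]. The published distribution-free analyses that we know pass from a sample to $D$ by uniform convergence, and use at least of order $d^2$ points. Near-linear sample sizes are known for elliptical distributions [10].

With labels, Helmbold and Warmuth [11] obtain an inverse-polynomial advantage from about $2d$ examples, for any class of VC-dimension $d$. For linear classifiers, $2d$ is Cover's capacity [12]. On $(2-\eta)d$ points in general position, all but an exponentially small fraction of the labelings are separable, so counting labelings gives no useful advantage there.

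We first locate the order at which any uniform guarantee becomes possible. The lower bound places opposite labels on the two sides of a hidden hyperplane, as in [13]. The upper bound is a facet-counting argument in the style of [14].

**Theorem 1.**

*(i) Let $K$ have order $t\le d-2$, and let $\epsilon<1/2$ and $\gamma,\tau>0$. There is a domain with a nondegenerate centered Gaussian marginal for which $K$ is not $(\epsilon,\gamma,\tau)$-good and has edge below $\gamma$.*

*(ii) Let $K$ have order $t\le d-3$, and let $\delta\in(0,1)$. Some Gaussian domain whose covariance has condition number $\delta^{-2}$ satisfies $\mathrm{edge}_P(K)^2\le2\delta\sqrt d$.*

*(iii) For each $\epsilon\in(0,1)$ there is $\tau=\tau(d,\epsilon)>0$ such that $K(x;X)=\operatorname{sign}\det(x,x'_1,\dots,x'_{d-1})$ is $(\epsilon,1/2,\tau)$-good for every domain in general position.*

*Proof.* Draw $w$ uniformly on the unit sphere. Let $x=z+\delta uw$, where $z$ is standard Gaussian in $w^\perp$ and $u\sim N(0,1)$. Take $p\le d-1$ such points, and condition on their normal coordinates $\mathbf u\in\mathbb R^p$. We claim that their law, averaged over $w$, is within total variation $\delta\|\mathbf u\|$ of the law $\mu_0$ obtained for $\delta=0$.

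Both laws are rotation invariant, so it suffices to compare the Gram matrices $W+\delta^2\mathbf u\mathbf u^\top$ and $W$. Here $W$ is a $p\times p$ Wishart matrix with $d-1$ degrees of freedom. By orthogonal invariance we may take $\mathbf u=\|\mathbf u\|e_p$. Given the other entries, $W_{pp}$ is a constant plus a $\chi^2_{d-p}$ variable. Shifting a $\chi^2_1$ variable by $b$ changes its law by $\Pr[\chi_1^2\le b]\le\sqrt b$ in total variation, and adding an independent variable cannot increase this. The claim follows.

(i) Let $\bar x=z-\delta uw$, which has the law of $x$ and the opposite label. Put $\Delta=\mathbb E_{x,X}|K(x;X)-K(\bar x;X)|$, and apply the claim with $p=t+1$. Choose a Lipschitz function $K'$ with values in $[-1,1]$, at $L^1$-distance at most $\kappa$ from $K$ under $\mu_0$ and the law of the seed. Then

$$\mathbb E_w\Delta\le2\kappa+4\delta\sqrt d+2\delta\operatorname{Lip}(K').$$

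As $\kappa>0$ is arbitrary, $\mathbb E_w\Delta\to0$ when $\delta\to0$. Moreover,

$$\mathrm{edge}_P(K)^2\le\mathbb E_X\big|\mathbb E_xf(x)K(x;X)\big|\le\Delta/2.\tag{1}$$

If $K$ is good, then both $x$ and $\bar x$ satisfy the margin condition with probability at least $1-2\epsilon$. This forces $\Delta\ge2\gamma\tau(1-2\epsilon)$. It remains to choose $(w,\delta)$ with $\Delta$ small enough.

(ii) The squared edge equals $\mathbb E[f(x)f(x')K(x;X)K(x';X)]$, where $x'$ is an independent copy of $x$. Apply the claim with $p=t+2$. The labels are determined by $\mathbf u$, so replacing the conditional law of the points by $\mu_0$ makes this expectation zero. The replacement changes its average over $w$ by at most $2\delta\,\mathbb E\|\mathbf u\|\le 2\delta\sqrt d$.

(iii) Choose $y(X)$ to minimize the error $e(X)$ of the classifier $y(X)K(\cdot;X)$, and let $R=\{e\le\epsilon/4\}$. For $n\ge d$ random points, the vectors $f(x_j)x_j$ generate a pointed full-dimensional cone. This cone has a facet spanned by $d-1$ of them, with all the others strictly on one side. A union bound gives

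$$1\le2\binom n{d-1}\mathbb E(1-e)^{n-d+1}\le2\binom n{d-1}\Big(\Pr[R]+(1-\epsilon/4)^{n-d+1}\Big).$$

For $n$ large in terms of $d$ and $\epsilon$, we obtain $\Pr[R]\ge\frac14\binom n{d-1}^{-1}$. The margin in Def. 1 is at most 1 and has mean at least $1-\epsilon/2$. Markov's inequality concludes. ∎

The value of $\tau$ obtained in (iii) is exponentially small in $d$. Our main result shows that polynomial guarantees begin just above this threshold.

## Contribution: Polynomial Margins from $(1+\eta)d$ Landmarks

Given landmarks $x_j$ that span $\mathbb R^d$ and *scales* $r_j>0$, let $\Sigma_r=\sum_jx_jx_j^\top/r_j^2$. The associated norm is

$$\|x\|_r^2=x^\top\Sigma_r^{-1}x=\min\Big\{\sum_jr_j^2\lambda_j^2\ :\ x=\sum_j\lambda_jx_j\Big\}.\tag{2}$$

Our projection space is given by $\phi_r(x)=\Sigma_r^{-1/2}x/\|x\|_r$. In this space the unit vector along $\Sigma_r^{1/2}w$ classifies every point correctly, with margin

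$$\mathrm{mar}_r(x)=\frac{a(x)}{\|x\|_r\,\big(\sum_ja(x_j)^2/r_j^2\big)^{1/2}}\in[0,1].\tag{3}$$

The difficulty is to choose the scales, without knowing $w$, so that a *fresh* point has a fair chance of a large margin.

Fix an integer $2\le k\le d$, and set $s=\lceil(d-1)/(k-1)\rceil$ and $m=ks$. Then $d\le m<3d$. We may assume that $d=(k-1)s+1$. Otherwise, we reach this dimension by appending independent Gaussian coordinates to the points and zeros to $w$. This preserves general position. By (2) and (3), deleting these coordinates once the scales are computed can only increase the margin.

Draw independent standard Gaussian vectors $\xi_j\in\mathbb R^k$, and consider the linear system

$$Bx_j=\beta_j\xi_j\qquad(j\in[m]),\tag{4}$$

with unknowns $B\in\mathbb R^{k\times d}$ and $\beta\in\mathbb R^m$. Lemma 1 below shows that, for any set $J\subseteq[m]$ of size $k$, the values $(\beta_i)_{i\in J}$ can be prescribed freely and determine the solution.

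For $i\in J$, take the solution with $\beta_i=1$ and $\beta_{i'}=0$ for the other $i'\in J$. Denote its coefficient $\beta_j$ by $M_{ji}$, and the first coordinate of $Bx$ by $c_i(x)$. The dependence on $J$ is left implicit. For $\theta\in(0,\infty)^J$, define

$$r_j(\theta)=\max_{i\in J}\theta_i|M_{ji}|,\qquad N_\theta(x)=\max_{i\in J}\theta_i|c_i(x)|.$$

Only $k-1$ ratios remain to be chosen. Algorithm 1 reads each of them from one further landmark.

> **Algorithm 1** (Landmark scaling)
>
> **Input:** unlabeled target points $x_1,\dots,x_m$ and $z_2,\dots,z_k$
>
> 1. Draw $\xi_1,\dots,\xi_m$. Compute $M$ and $c_1,\dots,c_k$ from (4), with $J=[k]$.
> 2. Set $\theta_1=1$ and $\theta_i=|c_1(z_i)/c_i(z_i)|$ for $i\ge2$. Set $r=r(\theta)$.
> 3. Draw $g\sim N(0,I_m)$, and set $h(x)=\operatorname{sign}\big\langle\Sigma_r^{-1}\sum_jg_jx_j/r_j,\ x\big\rangle$.
>
> **Output:** the projection $\phi_r$ and the similarity $K(\cdot;X)=h$

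The number of landmarks is $t=m+k-1\le d+\frac d{k-1}+2k$.

**Theorem 2.** *Let $2\le k\le d$.*

*(i) For every domain in general position, Algorithm 1 satisfies*

$$\Pr\big[\mathrm{mar}_r(x)\ge d^{-Ck}\big]\ge d^{-Ck^2},$$

*where the probability is over the landmarks, the seed and an independent $x\sim D$.*

*(ii) There is a similarity function of order at most $d+\frac d{k-1}+2k$ whose edge is at least $d^{-Ck^2}$ on every domain, in general position or not.*

This determines, to first order, the sample size at which distribution-free prediction of linear classifiers becomes possible.

**Corollary 1.** *Let $0<\eta\le1$ and $d\ge18/\eta^2$. There is a randomized predictor that uses at most $(1+\eta)d$ examples, only one of them labeled, and has expected error at most $\frac12-d^{-C/\eta^2}$ on every domain. With at most $d-2$ examples, even if all are labeled, no predictor has expected error bounded away from $\frac12$ from below on all domains.*

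For $k=2$, a symmetric version of the construction succeeds with high confidence.

**Theorem 3.** *Let $P$ be in general position and let $\delta\in(0,1)$. Draw $2d-1$ landmarks and standard Gaussian vectors $\xi_j\in\mathbb R^2$. Take a nonzero solution of $Bx_j=\beta_j\xi_j$ over all these landmarks, and set $r_j=|\beta_j|$. With probability at least $1-\delta$,*

$$D\big\{x:\mathrm{mar}_r(x)\ge(\delta/d)^C\big\}\ \ge\ \frac{\delta}{64d^5}.$$

## Analysis by Leaving One Landmark Out

We add the test point to the system as a further landmark $x_0$, with its own vector $\xi_0$. We call (4) with $j=0,\dots,m$ the *full system*. By exchangeability, $x_0$ has the largest value of $a(x_j)/|\beta_j|$ with probability at least $1/(m+1)$.

These scales depend on $x_0$, so they do not yet define a space for fresh points. However, they depend on it only through $k$ parameters. We will round these parameters to a short list, and then replace them with comparisons to the $z_i$.

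We assume general position until the proof of Theorem 2(ii), and we ignore null events. The first lemma combines Gale duality with the generic representation of a union of matroids (see [15]). A polynomial is *multi-affine* if it has degree at most one in each variable.

**Lemma 1.** *For almost every $\xi$, the following hold.*

*(a) In (4), any $k$ of the $\beta_j$ can be prescribed freely, and they determine the solution.*

*(b) The full system has a nonzero solution, unique up to scale, and all its $\beta_j$ are nonzero.*

*Moreover, for fixed points, each $c_i(x)$ and the ratio $F=\beta_0/\beta_1$ from (b) are quotients of multi-affine polynomials in the coordinates $\xi_{ju}$.*

*Proof.* Consider $p\in\{m,m+1\}$ points. Choose $q_j\in\mathbb R^{p-d}$ so that the linear dependencies among the points are exactly the vectors $(\langle v,q_j\rangle)_j$. Any $p-d$ of the $q_j$ are independent, since otherwise some nonzero dependency would involve at most $d$ points.

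A vector $\beta$ extends to a solution if and only if the vectors $\beta_j\xi_j$ satisfy all these dependencies, that is,

$$\sum_j\beta_j\,\xi_j\otimes q_j=0.$$

The extension is unique because the points span $\mathbb R^d$.

Any $k(p-d)$ of these tensors form a basis for almost every $\xi$. Indeed, their determinant is nonzero when the indices are split into $k$ groups of size $p-d$, with $\xi_j=e_u$ on the $u$-th group. Hence any $p-k(p-d)$ coordinates of $\beta$ are free and determine the others. This number is $k$ for $p=m$ and $1$ for $p=m+1$, which proves (a) and (b).

After the free coordinates are prescribed, the system is square and invertible. Each $\xi_{ju}$ occurs in at most one entry of its augmented matrix. Cramer's rule gives the last assertion. ∎

By (a), no row of $M$ vanishes, so $r_j(\theta)>0$. Also $c_i(x_i)=\xi_{i1}\ne0$, so $c_i(x)\ne0$ for $D$-almost every $x$. Algorithm 1 is therefore well defined.

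Fix $T\ge1$. Given $(x_j,\xi_j)_{j\in[m]}$, call a point $x$ *regular* if

$$|\partial c_i(x)/\partial\xi_{j1}|\le T|c_i(x)|\quad\text{for all }J,\ i\in J,\ j\in[m].$$

Let $\mathcal E$ be the event that:

- $x_0$ is regular;
- $|\partial F/\partial\xi_{ju}|\le T|F|$ for all $j\in[m]$ and $u\in[k]$;
- all coordinates of $\xi_0,\dots,\xi_m$ are at most $T$ in absolute value.

**Lemma 2.** $\Pr[\mathcal E^c]\le10m^{k+1}/T$.

*Proof.* Let $Q$ be a nonzero multi-affine polynomial in independent standard Gaussians. Fix all the variables but one, called $z$. Then $|\partial_zQ/Q|$ is either zero or $1/|z-z_0|$ for some $z_0$. It exceeds $T/2$ with probability at most $2/T$.

By Lemma 1, each derivative condition thus fails with probability at most $4/T$. If the numerator vanishes identically, the condition holds trivially. Since $k\binom mk\le m^k$ and $k\le m$, a union bound gives

$$\Pr[\mathcal E^c]\le\frac{4m^{k+1}+4km+k(m+1)}T\le\frac{10m^{k+1}}T.\qquad ∎$$

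The next lemma shows that just $k$ linear forms control the $d$-dimensional norm of a regular point. Call $\theta\in(0,\infty)^J$ *admissible* if $r_j(\theta)\ge a(x_j)$ for all $j\in[m]$. Increasing coordinates of $\theta$ preserves admissibility. Set

$$L=2km^2T,\qquad L'=k^2mT^3.$$

**Lemma 3.** *Let $x$ be regular and fix $J$. Every solution of (4) with all $\beta_j\ne0$ satisfies*

$$\|x\|_{|\beta|}\le\sqrt m\,T\sum_{i\in J}|\beta_ic_i(x)|.\tag{5}$$

*Every admissible $\theta$ satisfies*

$$\mathrm{mar}_{r(\theta)}(x)\ge\frac{a(x)}{L\,N_\theta(x)}.\tag{6}$$

*Proof.* Let $v\in\mathbb R^d$. The pair $(B+\rho e_1v^\top,\beta)$ solves (4) for the perturbed vectors $\xi_j(\rho)=\xi_j+\rho e_1\langle v,x_j\rangle/\beta_j$. By uniqueness, for small $\rho$,

$$(Bx)_1+\rho\langle v,x\rangle=\sum_{i\in J}\beta_i\,c_i(x)\big|_{\xi(\rho)}.$$

Differentiate at $\rho=0$. As $v$ is arbitrary,

$$x=\sum_{j=1}^m\frac{x_j}{\beta_j}\sum_{i\in J}\beta_i\frac{\partial c_i(x)}{\partial\xi_{j1}}.$$

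Regularity and (2) give (5).

Now take $\beta_i=\theta_iu_i$ for $i\in J$, with $u$ uniform in $[-1,1]^J$. Each $\beta_j=\sum_iM_{ji}\theta_iu_i$ has absolute value below $r_j(\theta)/(2m)$ with probability at most $1/(2m)$. Hence some $u$ avoids all $m$ of these events. For this $u$,

$$\|x\|_{r(\theta)}\le2m\|x\|_{|\beta|}\le2km^{3/2}T\,N_\theta(x).$$

By admissibility, the other factor in the denominator of (3) is at most $\sqrt m$. This gives (6). ∎

We now define the short list. A *type* is a triple $\sigma=(J,\theta^*,i^*)$ such that $i^*\in J$, the vector $\theta^*$ is admissible, and

$$\theta_i^*\in\{a(x_j)/|M_{ji}|:\ j\in[m],\ M_{ji}\ne0\}\quad\text{for each }i\in J.$$

There are at most $m^k$ pairs $(J,i^*)$, and at most $m^k$ types for each pair. The *cell* of $\sigma$ is

$$A_\sigma=\big\{x\text{ regular}:\ N_{\theta^*}(x)=\theta^*_{i^*}|c_{i^*}(x)|\le L'a(x)\big\}.$$

Types and cells depend on $w$ and on $(x_j,\xi_j)_{j\in[m]}$, but not on $(x_0,\xi_0)$. They are used only in the analysis.

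Say that $x_0$ is *on top* if it maximizes $a(x_j)/|\beta_j|$ in the full system. The next proof uses a basis of maximal volume, as for barycentric spanners [16].

**Lemma 4.** *Suppose that $\mathcal E$ holds and $x_0$ is on top. Normalize the solution of the full system by $\beta_0=1$. Then $x_0\in A_\sigma$ for a type $\sigma=(J,\theta^*,i^*)$ such that*

$$|\beta_ic_i(x_0)|\le L'/k\quad\text{for all }i\in J.\tag{7}$$

*Proof.* We first express $x_0$ through the other scaled landmarks. Replace $B$ by $B+\rho\xi_0v^\top$ and, for $j\ge1$, replace $\xi_j$ by $\xi_j+\rho\xi_0\langle v,x_j\rangle/\beta_j$. The full system remains satisfied, with $\beta_1,\dots,\beta_m$ unchanged and $\beta_0$ replaced by $1+\rho\langle v,x_0\rangle$. Differentiating $F$ at $\rho=0$, for every $v$, gives

$$x_0=\sum_{j=1}^m\mu_j\frac{x_j}{\beta_j},\qquad\mu_j=\frac{\langle\xi_0,\nabla_{\xi_j}F\rangle}F,\qquad|\mu_j|\le kT^2.\tag{8}$$

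On the $k$-dimensional space of solutions $(B',\beta')$ of (4), consider the $m$ linear forms $\beta'_j/\beta_j$. Let $J$ index $k$ of them with maximal absolute determinant. By Cramer's rule, every form is a combination of these $k$, with coefficients at most 1 in absolute value. This says that

$$|M_{ji}\beta_i|\le|\beta_j|\qquad(j\in[m],\ i\in J).$$

Since $c_i(x_j)=M_{ji}\xi_{j1}$, applying $c_i$ to (8) gives $|\beta_ic_i(x_0)|\le kmT^3$. This is (7).

Put $\theta_i=k\,a(x_0)|\beta_i|$ for $i\in J$. By (7), $N_\theta(x_0)\le L'a(x_0)$. As $x_0$ is on top,

$$a(x_j)\le a(x_0)|\beta_j|\le a(x_0)\sum_{i\in J}|M_{ji}\beta_i|\le r_j(\theta),$$

so $\theta$ is admissible.

Round each $\theta_i$ down to the largest value $\theta_i^*$ of the form $a(x_j)/|M_{ji}|$. Such a value exists, because $M_{ii}=1$ and $a(x_i)\le r_i(\theta)=\theta_i$. Any inequality $\theta_i|M_{ji}|\ge a(x_j)$ survives the rounding, so $\theta^*$ is admissible. Also $N_{\theta^*}(x_0)\le N_\theta(x_0)$. Finally, let $i^*$ attain the maximum in $N_{\theta^*}(x_0)$. ∎

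*Proof of Theorem 2(i).* Take $T=20(m+1)m^{k+1}$. The point $x_0$ is on top with probability at least $1/(m+1)$. Lemmas 2 and 4 give

$$\mathbb E\sum_\sigma D(A_\sigma)\ge\frac1{2(m+1)}.$$

By exchangeability of the landmarks, all pairs $(J,i^*)$ contribute equally to this expectation. Let $A$ be a cell of largest mass among the types with $J=[k]$ and $i^*=1$, and let $\theta^*$ be its parameter. Take $A=\emptyset$ if there is no such type. Then

$$\mathbb E\,D(A)\ge\frac1{2(m+1)m^{2k}}.$$

Write $R_i=|c_i/c_1|$. Let $\mathcal G$ be the event that $x,z_2,\dots,z_k$ all lie in $A$ and that $R_i(x)\le R_i(z_i)$ for $i=2,\dots,k$.

Any $k$ points of $A$ can be ordered so that these inequalities hold. Take for $z_2$ a maximizer of $R_2$, for $z_3$ a maximizer of $R_3$ among the remaining points, and so on, leaving $x$ last. The $k$ points are *i.i.d.* and independent of $A$. By Jensen's inequality,

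$$\Pr[\mathcal G]\ge\frac{\mathbb E[D(A)^k]}{k!}\ge\frac1{k!\,\big(2(m+1)m^{2k}\big)^k}\ge d^{-Ck^2}.$$

Assume $\mathcal G$, and let $\tilde\theta=\theta_1^*\theta$, where $\theta$ is the vector of Algorithm 1. Since $z_i\in A$, we have $\tilde\theta_i=\theta_1^*/R_i(z_i)\ge\theta_i^*$. Thus $\tilde\theta$ is admissible. Since $R_i(x)\le R_i(z_i)$ and $x\in A$,

$$N_{\tilde\theta}(x)=\theta_1^*|c_1(x)|\le L'a(x).$$

The margin does not change when all scales are multiplied by the same factor. Hence (6) gives

$$\mathrm{mar}_{r(\theta)}(x)\ge\frac1{LL'}=\frac1{2k^3m^3T^4}\ge d^{-Ck}.\qquad ∎$$

*Proof of Theorem 2(ii).* First assume general position. Given the landmarks and the scales, the normal vector in Step 3 has law $N(0,\Sigma_r^{-1})$. Grothendieck's identity gives

$$\mathbb E_g[h(x)h(x')]=\tfrac2\pi\arcsin\langle\phi_r(x),\phi_r(x')\rangle.$$

The Taylor coefficients of $\arcsin$ are nonnegative, and powers of an inner product are positive semi-definite kernels. Keeping only the linear term,

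$$\mathbb E_g\big(\mathbb E_xf(x)h(x)\big)^2\ge\tfrac2\pi\big\|\mathbb E_xf(x)\phi_r(x)\big\|^2\ge\tfrac2\pi\big(\mathbb E_x\mathrm{mar}_r(x)\big)^2.$$

Averaging and using (i), we obtain a squared edge of at least $\Gamma=d^{-Ck^2}$.

For an arbitrary domain we use symbolic perturbation [17]. Add $\rho$ times an independent standard Gaussian vector to each landmark and to each test point. Let $h_\rho(x)$ be the output of Algorithm 1 at the perturbed test point, set to zero if a step is undefined.

When all the random variables are fixed, $\rho\mapsto h_\rho(x)$ is semialgebraic with values in $\{-1,0,1\}$. It is therefore constant for small $\rho>0$. Define $K(x;X)$ as this limit, averaged over the perturbation of $x$. The perturbations of the landmarks are part of the seed.

For each $\rho>0$, the perturbed domain is in general position. Thus, for independent test points $x,x'$ with perturbations $x_\rho,x'_\rho$,

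$$\mathbb E\big[f(x_\rho)f(x'_\rho)h_\rho(x)h_\rho(x')\big]\ge\Gamma.$$

Almost surely $f(x_\rho)\to f(x)$. By dominated convergence, $\mathrm{edge}_P(K)^2\ge\Gamma$. ∎

*Proof of Corollary 1.* Take $k=1+\lceil2/\eta\rceil\le4/\eta$. The number of landmarks, plus one, is at most $d+\eta d/2+2k+1\le(1+\eta)d$.

Given the landmarks and one independent labeled example $(x',y')$, predict at $x$ a random sign with mean $y'K(x';X)K(x;X)$. The expected error is exactly $\frac12-\frac12\mathrm{edge}_P(K)^2$.

Conversely, a predictor using $t\le d-2$ labeled examples defines $2^t$ similarity functions $K_y$, one for each vector of labels $y$. Its correlation with $f$ is at most $\sum_y\mathbb E_X|\mathbb E_xf(x)K_y(x;X)|$. By (1), the average of this sum over $w$ tends to zero as $\delta\to0$, on the Gaussian domains of Theorem 1. ∎

*Proof of Theorem 3.* Here $k=2$ and $m=2d-2$, and the $2d-1$ landmarks form the full system. Set

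$$T=\frac{20(m+1)m^3}\delta,\qquad p=\frac\delta{2(m+1)m^4},\qquad\gamma=\frac1{(m+1)TLL'^2}.$$

Then $p\ge\delta/(64d^5)$ and $\gamma\ge(\delta/d)^C$. Let $\mathcal F$ be the event $D\{\mathrm{mar}_r\ge\gamma\}<p$. It is symmetric in the landmarks, and some landmark is on top. Therefore

$$\Pr[\mathcal F]\le(m+1)\Pr[\mathcal F\text{ and }x_0\text{ is on top}].$$

For a type $\sigma$ with $J=\{i^*,i'\}$, put $R_\sigma=|c_{i'}/c_{i^*}|$ and

$$A_\sigma^-=\{x\in A_\sigma:\ R_\sigma(x)\le R_\sigma(x_0)\}.$$

Conditionally on $(x_j,\xi_j)_{j\in[m]}$, the event that $x_0\in A_\sigma$ and $D(A_\sigma^-)<p$ has probability at most $p$. There are at most $m^4$ types. So, outside an event of probability at most

$$\Pr[\mathcal E^c]+m^4p\le\frac\delta{m+1},$$

whenever $x_0$ is on top, Lemma 4 applies and its type satisfies $D(A_\sigma^-)\ge p$. It remains to show that every $x\in A_\sigma^-$ has margin at least $\gamma$.

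Margins are at most 1, so (6) gives $N_{\theta^*}(x_0)\ge a(x_0)/L$. For both $i\in J$,

$$\frac{|c_i(x)|}{|c_i(x_0)|}\le\frac{|c_{i^*}(x)|}{|c_{i^*}(x_0)|}=\frac{N_{\theta^*}(x)}{N_{\theta^*}(x_0)}\le LL'\frac{a(x)}{a(x_0)}.$$

Including $x_0$ among the landmarks can only decrease the norm (2). Hence, with $\beta_0=1$, (5) and (7) give

$$\|x\|_r\le\sqrt m\,TLL'^2\,\frac{a(x)}{a(x_0)}.$$

Since $x_0$ is on top, the other factor in the denominator of (3) is at most $\sqrt{m+1}\,a(x_0)$. Thus $\mathrm{mar}_r(x)\ge\gamma$. ∎

## Summary and Perspectives

| Landmarks | Guarantee | Domains |
|---|---|---|
| $t\le d-2$ | no uniform positive edge, and no uniform goodness with $\epsilon<1/2$ | already for Gaussian ones |
| $t=d-1$ | $(\epsilon,1/2,\tau(d,\epsilon))$-goodness for every $\epsilon>0$ | general position |
| $t\le(1+\eta)d$, with $d\ge18/\eta^2$ | edge $d^{-O(1/\eta^2)}$ | all |
| $t=2d-1$ | inverse-polynomial margin on an inverse-polynomial mass, with high probability | general position |

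*Table 1: What unlabeled target landmarks provide for noiseless homogeneous linear classifiers.*

The polynomial guarantees are of the weak-learning kind. They do not give $(\epsilon,\gamma,\tau)$-goodness with small $\epsilon$, and we have not optimized their exponents. Two questions remain open: whether a polynomial edge is possible with exactly $d-1$ landmarks, and whether the high confidence of Theorem 3 can be obtained with $(1+\eta)d$.
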